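# Recovering a Bounded-Degree Graph from Sampled Columns and Entries of an Inverse Matrix

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $K\in\mathbb R^{n\times n}$ be a symmetric positive definite matrix whose nonzero off-diagonal entries form a graph $G$ of maximum degree $\Delta$, and let $\Sigma=K^{-1}$. In two familiar settings we want $K$ but can only measure entries of $\Sigma$. In a Gaussian graphical model, these entries are covariances. In an electrical network, $K$ is a grounded Laplacian and the entries are equivalent to effective resistances. Reading all of $\Sigma$ takes $\Theta(n^2)$ queries, although $K$ has only $O(\Delta n)$ nonzero entries. Can a connected graph of bounded degree be recovered with $o(n^2)$ queries?

The existing algorithms need more than bounded degree. Lugosi, Truszkowski, Velona and Zwiernik (2021) introduced covariance queries and obtained nearly linear bounds for generic $K$ when the treewidth is also small. Hoskins et al. (2018) studied fitting a graph to a subset of its resistances. Bennett, Black, Nayyeri and Warton (2025) gave reconstruction algorithms for resistance queries that are supplied with a tree decomposition of small width, or with most of the adjacency matrix. To our knowledge, no subquadratic bound is known in either model for general bounded-degree graphs, whose treewidth can be $\Omega(n)$.

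We answer the question affirmatively in both models.

- For every connected graph and generic weights, $O\big(\Delta^2(\Delta+\log n)\,n\log n\big)$ covariance or resistance queries suffice (Theorem 7), while $\Omega(\Delta n)$ are necessary (Theorem 8).
- For every connected unweighted graph, with no genericity assumption, $O(\Delta^{4/3}n^{5/3}\log^2n)$ resistance queries and polynomial time suffice (Theorem 12).

Our starting point is the CUR algorithm of Jin and Zhu (2014). They use a few whole rows and columns to confine a matrix to a model with few unknowns, and then fit those unknowns by regression on additional entries. Their matrix is close to low rank, whereas $\Sigma$ need not have any spectral decay. The same division of work still applies. We use sampled columns to confine the neighbors of each vertex to a small set, and a regression on entries inside that set gives the corresponding column of $K$.

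Several other ingredients have earlier sources. The correspondence between ranks and vertex separators is due to Sullivant, Talaska and Draisma (2010), and was used algorithmically by Lugosi et al. Our second algorithm adapts the landmark selection of Thorup and Zwick (2001), which Kannan, Mathieu and Zhou (2018) used to reconstruct bounded-degree graphs from $\tilde O(n^{3/2})$ shortest-path queries. Their cells are defined by distances. Since all resistances in a bounded-degree expander have the same order, we use hitting probabilities instead. Our final greedy step is a form of the forward selection analyzed by Kelner, Koehler, Meka and Moitra (2020).

## 2 Algorithms and Notation

Throughout, $\Delta\ge2$ is known, queries are adaptive and return exact values, and $t\ge1$ is a confidence parameter. We write $V$ for the vertex set, $N[v]$ for $v$ together with its neighbors, and $\Sigma_{A,B}$ for a submatrix. Column $v$ of $K$ is denoted by $k_v$. It is supported on $N[v]$ and satisfies $\Sigma k_v=e_v$.

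A set $S$ *separates* $A$ from $B$ if it meets every path from $A$ to $B$, including paths of length zero. We call $\Sigma$ *faithful* if, for all $A,B\subseteq V$, the rank of $\Sigma_{A,B}$ equals the minimum size of such a set.

A *network* is a connected graph with conductances $c_{uv}>0$ on its edges. We write $c_v=\sum_uc_{uv}$ for the weighted degree, $L$ for the Laplacian, and $R(x,y)$ for the effective resistance. Deleting the row and column of a vertex $g$ from $L$ gives a positive definite matrix $K$ with
$$\Sigma_{xy}=\tfrac12\big(R(x,g)+R(y,g)-R(x,y)\big).\tag{1}$$
Thus three resistance queries simulate an entry query, and $K$ determines $L$.

**Algorithm 1 (faithful matrices).** A vertex $v$ is *solved* once $k_v$ is known. By symmetry, we then know coordinate $v$ of every column of $K$. Let
$$s=\big\lceil\Delta^2+\Delta+(\Delta+2)\log_2(n+1)+2t\big\rceil.$$
The algorithm calls $\mathrm{Solve}(V,\emptyset)$, where $\mathrm{Solve}(W,J)$ does the following.

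1. Let $U$ be the set of unsolved vertices in $W$. Remove from $W$ every solved vertex that has no neighbor in $U$.
2. If $|U|\le s$, go to Step 3. Otherwise draw a uniform $s$-subset $Q$ of $U$, query $\Sigma_{W,Q}$, and set $J'=J\cup Q$. Call a vector $z$ *new* if it is supported on at most $\Delta+1$ vertices of $W$, satisfies $(\Sigma z)_{J'}=0$, and lies outside the span of the currently solved columns. While a new vector $z$ exists, call $\mathrm{Solve}(W',J')$ with
$$W'=\{x\in W:\ \Sigma_{x,J'}\text{ is in the row space of }\Sigma_{\operatorname{supp}z,\,J'}\}.$$
3. Let $U_0$ be the set of vertices of $W$ that are still unsolved, and query $\Sigma_{W,U_0}$. For each $v\in U_0$ whose solved neighbors all lie in $W$, compute the unique $z$ with
$$z_u=K_{uv}\ \ (u\text{ solved}),\qquad z_u=0\ \ (u\notin U_0\text{ unsolved}),\qquad(\Sigma z)_{U_0}=(e_v)_{U_0}.\tag{2}$$
After computing all these vectors, accept $k_v=z$ for each one that satisfies $(\Sigma z)_J=0$.

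The entries $\Sigma_{W,J}$ have already been queried by the ancestors of the call. System (2) has a unique solution because $\Sigma_{U_0,U_0}$ is invertible.

**Algorithm 2 (networks).** Consider the random walk with transition probabilities $c_{uv}/c_u$. Let $h_J(x,w)$ be the probability that the walk from $x$ visits $w$ before $J\setminus\{w\}$, where time zero counts as a visit. This probability can only decrease as $J$ grows. Define the *load* of $w$ and the effective conductance from $v$ to a set $T\not\ni v$ by
$$\mu_J(w)=\sum_{x\in V}h_J(x,w),\qquad C(v,T)=c_v-\sum_uc_{uv}h_T(u,v).$$
To *read the column* of $w$ is to query $R(x,w)$ for all $x$. Given an integer $1\le d\le n$, set
$$\theta=\frac d{\Delta^2n},\qquad r=\lceil\log_2n+2t\rceil,\qquad q=\lceil2d(t+\ln(nr))\rceil.$$

1. Pick any vertex $g$, read its column, and set $J=\{g\}$ and $W=V\setminus\{g\}$. Repeat the following $r$ times.
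   - Move a uniform subset of $\min(d,|W|)$ vertices from $W$ to $J$, and read their columns.
   - Draw independent uniform vertices $x_1,\dots,x_q\in V$, and read their columns.
   - Delete from $W$ every $w$ with $\sum_ih_J(x_i,w)\le4q/d$.
2. Draw $q$ independent uniform vertices, forming a set $Q$, and read their columns. For each $v$, choose $w\in J\cup Q$ with $h_J(v,w)\ge\Delta\theta$, and fail if there is none. Set
$$U_v=J\cup\{x:h_J(x,w)\ge\theta\}.$$
3. For each $v$, start from $T=\emptyset$. Repeatedly add the vertex $u\in U_v\setminus(T\cup\{v\})$ that maximizes $C(v,T\cup\{u\})$, stopping after $\lfloor2\Delta\ln\Delta\rfloor+1$ steps or when no vertex is left. To do so, query the resistances between $T\cup\{v\}$ and $U_v$ as $T$ grows. Output row $v$ of the Schur complement of $L$ onto $T\cup\{v\}$.

Theorem 2 below shows that every quantity used here can be computed from the queries made.

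## 3 Supporting Theorems

The first part of the next theorem is known (Sullivant et al., 2010). We include a proof because we also need the version for Laplacians.

**Theorem 1.** *Fix a graph $G$. For almost every positive definite $K$ with graph $G$, the inverse $\Sigma$ is faithful. If $G$ is connected, the inverse of its grounded Laplacian is faithful, with respect to $G-g$, for almost every choice of conductances.*

*Proof.* The matrix $\Sigma-\Sigma_{V,S}\Sigma_{S,S}^{-1}\Sigma_{S,V}$ is the inverse of $K_{V\setminus S,V\setminus S}$, padded with zeros. If $S$ separates $A$ from $B$, its $(A,B)$ block vanishes. Hence $\operatorname{rank}\Sigma_{A,B}\le|S|$.

Let $\rho$ be the minimum size of a separator. Menger's theorem gives disjoint paths $P_1,\dots,P_\rho$ from vertices $a_i\in A$ to vertices $b_i\in B$. By Jacobi's identity, the minor of $\Sigma$ on these endpoints is nonzero exactly when the minor of $K$ obtained by deleting the rows $b_i$ and columns $a_i$ is nonzero. The latter is a polynomial in the parameters. It suffices to find one parameter value, not necessarily positive definite, where it does not vanish.

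For general $K$, take the direct sum of the Laplacians of the paths and an identity matrix. For a network, extend $P_1,\dots,P_\rho,\{g\}$ to a spanning forest with one tree containing each of them. Give the forest edges conductance one and all other edges conductance zero. In both cases the minor is $\pm1$ by the matrix-tree theorem. There are finitely many pairs $A,B$, so the claim follows. ∎

**Theorem 2** (Kron reduction; see Dörfler and Bullo, 2013). *Let $L^Y$ be the Schur complement of the Laplacian of a network onto $Y\subseteq V$. It is the Laplacian of a network on $Y$ with the same pairwise resistances. If $Lf$ vanishes outside $Y$, then $L^Yf_Y=(Lf)_Y$. If $N[v]\subseteq Y$, then row $v$ of $L^Y$ is row $v$ of $L$ restricted to $Y$.*

By (1), the resistances within $Y$ determine $L^Y$. The function $h_J(\cdot,w)$ is the unique function that equals one at $w$, vanishes on $J\setminus\{w\}$, and is harmonic elsewhere. Also $C(v,T)=(Lh_T(\cdot,v))_v$. Therefore $h_J(x,w)$ is computable in polynomial time from the resistances within $J\cup\{x,w\}$, and $C(v,T)$ from those within $T\cup\{v\}$.

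**Theorem 3** (Chernoff). *Let $Z$ be a sum of independent $[0,1]$-valued variables. Then $\Pr(Z\ge2a)\le e^{-a/3}$ for every $a\ge\mathrm EZ$, and $\Pr(Z\le\mathrm EZ/2)\le e^{-\mathrm EZ/8}$.*

## 4 Recovering a Graph with Generic Weights

In this section $\Sigma$ is faithful, and $G$ has maximum degree at most $\Delta$ and at most $\Delta$ components. This covers connected graphical models. It also covers grounded networks, since deleting $g$ leaves at most $\Delta$ components.

### 4.1 Main Result

Every column $k_v$ with $v\notin J$ is a sparse linear relation among the rows of $\Sigma_{V,J}$. The difficulty is that there may be many other sparse relations, and the sampled columns do not tell us which are columns of $K$. We show that this distinction is unnecessary. Each sparse relation identifies a region with a small boundary, and exploring the region of a new relation always solves a new vertex.

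For $A,J\subseteq V$, define
$$\operatorname{cl}_J(A)=\{x\in V:\ \Sigma_{x,J}\text{ is in the row space of }\Sigma_{A,J}\},$$
with $\operatorname{cl}_\emptyset(A)=V$.

**Theorem 4.** *Let $F=\operatorname{cl}_J(A)$. There is a partition $F=S\cup X$ with $|S|=\operatorname{rank}\Sigma_{A,J}$ such that*

*(i) $X$ is the union of the components of $G-S$ that avoid $J$;*

*(ii) if $z$ is supported on $F$ and $(\Sigma z)_J=0$, then $\Sigma z$ is supported on $X$.*

In particular, $N[v]\subseteq F$ for every $v\in X$. We say that a call $\mathrm{Solve}(W,J)$ is *valid* if there is such a set $F=S\cup X$, with $|S|\le\Delta$, for which

- $W\subseteq F$, and $W$ contains every unsolved vertex of $F$;
- $N[v]\subseteq W$ for every unsolved $v\in X$;
- $X$ contains an unsolved vertex when the call begins.

The initial call is valid, with $X=V$ and $S=\emptyset$.

**Theorem 5.** *A valid call makes only valid recursive calls, accepts only correct columns, and ends with all of $X$ solved. If it solves $m$ vertices, counting those solved by its descendants, then its own steps use at most $12(\Delta+1)sm$ queries.*

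It remains to bound the depth of the recursion. This is the only place where we need the columns to be random.

**Theorem 6.** *With probability at least $1-e^{-t}$, the recursion has at most $1+\log_{4/3}n$ levels.*

Combining these statements gives the first recovery guarantee.

**Theorem 7.** *Algorithm 1 always returns $K$, using $n^{\Delta+O(1)}$ arithmetic operations. With probability at least $1-e^{-t}$, it makes*
$$O\big(\Delta(\Delta^2+\Delta\log n+t)\,n\log n\big)$$
*queries. In particular, this holds for almost every Gaussian graphical model, and almost every network, on any connected graph of maximum degree at most $\Delta$.*

*Proof.* Correctness follows from Theorem 5. Calls on the same level solve disjoint sets of vertices, so each level costs at most $12(\Delta+1)sn$ queries. Now apply Theorem 6.

The proof of Theorem 6 also shows that there are at most $n^2$ calls. To find a new vector, enumerate the sets $A\subseteq W$ of size at most $\Delta+1$, and test whether the kernel of $\Sigma_{J',A}$ lies in the span of the solved columns. This gives the operation count. The last sentence follows from Theorem 1. ∎

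**Theorem 8.** *Let $\Delta\ge8$ and $n=b(\Delta-1)+1$ for an integer $b\ge1$. Suppose an algorithm recovers, with probability at least $1/2$, every faithful network with $n$ vertices and maximum degree at most $\Delta$. Then it makes $\Omega(\Delta n)$ expected queries on one of them, in either query model.*

**Remark.** For fixed $\Delta$, Theorems 7 and 8 determine the query complexity up to a factor $O(\log^2n)$. Theorem 8 with $b=1$ shows that the maximum degree cannot be replaced by the average degree. Our improvement over Lugosi et al. concerns the number of queries: on graphs of small treewidth their algorithms also run in nearly linear time, and ours does not.

Faithfulness cannot simply be dropped for general positive definite matr. Perturbing one pair of entries $\Sigma_{ij}=\Sigma_{ji}$ changes $K$ only within $N[i]\cup N[j]$. For a small perturbation the graph remains connected, with degree at most $3\Delta+1$, and locating the pair takes $\Omega(n^2)$ queries. Section 5 uses the signs of a Laplacian to avoid this obstacle.

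### 4.2 Detailed Proofs

#### 4.2.1 Proof of Theorem 4

Let $\rho=\operatorname{rank}\Sigma_{A,J}=\operatorname{rank}\Sigma_{F,J}$. By faithfulness, a set $S$ of size $\rho$ separates $F$ from $J$. Let $X$ be the union of the components of $G-S$ that avoid $J$. Then $F\subseteq S\cup X$.

The set $S$ also separates $S\cup X$ from $Y=V\setminus X$, and $Y\supseteq J$. Therefore
$$\rho=\operatorname{rank}\Sigma_{F,J}\le\operatorname{rank}\Sigma_{S\cup X,J}\le\operatorname{rank}\Sigma_{S\cup X,Y}\le\rho.$$
Equality in the first inequality gives $F=S\cup X$, which proves (i). Equality in the second shows that every column of $\Sigma_{F,Y}$ is a combination of the columns of $\Sigma_{F,J}$. If $z$ is supported on $F$ and $(\Sigma z)_J=0$, it follows that $(\Sigma z)_Y=0$. This proves (ii). ∎

#### 4.2.2 Proof of Theorem 5

We use induction on $|U|$. The first two validity conditions are preserved by Step 1, and remain true as more vertices are solved.

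*The recursive calls are valid.* Let $z$ be new and let $A=\operatorname{supp}z$. Since $z\ne0$ and $(\Sigma z)_{J'}=0$, we have $\operatorname{rank}\Sigma_{A,J'}\le\Delta$. Apply Theorem 4 to obtain
$$F'=\operatorname{cl}_{J'}(A)=S'\cup X',\qquad|S'|\le\Delta.$$
Because $A\subseteq F$ and $J\subseteq J'$, we have $F'\subseteq F$. Hence $W'=W\cap F'$ contains every unsolved vertex of $F'$.

Let $v\in X'$ be unsolved. Then $k_v$ is supported on $F'\subseteq F$, and $\Sigma k_v=e_v$ vanishes on $J$. Theorem 4(ii) gives $v\in X$. Thus $N[v]\subseteq W\cap F'=W'$.

Finally, Theorem 4(ii) applied to $F'$ gives
$$z=K\Sigma z=\sum_{v\in X'}(\Sigma z)_v\,k_v.$$
As $z$ is outside the span of the solved columns, $X'$ contains an unsolved vertex. The call is therefore valid.

*Step 2 leaves few unsolved vertices.* We have $Q\cap F'\subseteq S'$ and $s>\Delta$, so each recursive call has fewer than $|U|$ unsolved vertices. By induction, it solves at least one of them. The loop therefore ends.

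If an unsolved vertex $v\in X\setminus Q$ remained, then $k_v$ would be new, since the columns of $K$ are linearly independent. Consequently $U_0\subseteq S\cup Q$ whenever $|U|>s$.

*Step 3 is correct.* If $v\in X$ is unsolved, then $k_v$ satisfies (2) and $(\Sigma k_v)_J=0$. It is therefore accepted.

Conversely, suppose $z$ is accepted for $v$. It is supported on $W\subseteq F$, so $\Sigma z$ is supported on $X$. In particular $v\in X$. Every unsolved vertex of $X$ lies in $U_0$, so (2) shows that $\phi=\Sigma z-e_v$ vanishes at all unsolved vertices. Again by (2), $K\phi=z-k_v$ vanishes at all solved vertices. Hence $\phi^\top K\phi=0$, and $z=k_v$.

*Query count.* After Step 1, $|W|\le(\Delta+1)|U|$. We also have $|U_0|\le\min(|U|,s+\Delta)$. Steps 2 and 3 thus use at most
$$3(\Delta+1)|U|\min(|U|,s)$$
queries outside the recursive calls. The call solves exactly $U\cap X$, so $m\ge1$ and $|U|\le m+\Delta$. If $m\ge\Delta$, then $|U|\min(|U|,s)\le2ms$. Otherwise this product is at most $4\Delta^2\le4ms$. ∎

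#### 4.2.3 Proof of Theorem 6

The number of unsolved vertices decreases strictly along each branch. Calls on one level solve disjoint nonempty sets. There are therefore at most $n^2$ calls.

Deleting at most $\Delta$ vertices from $G$ leaves at most $\Delta^2+\Delta$ components. Hence every set $X'$ that can occur belongs to a fixed family of at most $(n+1)^\Delta2^{\Delta^2+\Delta}$ sets.

Condition on the history before a call draws $Q$. A set containing more than half of $U$ avoids $Q$ with probability at most $2^{-s}$. By the choice of $s$, the probability that this happens for any member of the family is at most $e^{-t}/n^2$.

Since $X'$ always avoids $Q$, a union bound shows that, with probability at least $1-e^{-t}$, every recursive call has at most
$$|U|/2+\Delta\le3|U|/4$$
unsolved vertices, where $U$ is the set of its parent. Here we used $|U|>s\ge4\Delta$. ∎

#### 4.2.4 Proof of Theorem 8

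Take a path of $b$ hubs, with a ground vertex $g$ attached at one end. Attach $\Delta-2$ leaves to each hub. At each hub, independently choose a uniform pair of its leaves and join them by a hidden edge.

Choose the effective resistance across each edge independently and uniformly from a short interval around $2/3$. For a triangle, the map from conductances to resistances is smooth, has a smooth inverse by (1), and sends $(1,1,1)$ to $(2/3,2/3,2/3)$. The resulting conductances are therefore positive and have a density. By Theorem 1, the network is almost surely faithful.

Reveal the resistances on all edges other than the hidden ones. They are independent of the hidden pairs. Resistances add across cut vertices, so they determine the answer to every query except a query at a hidden pair. By (1), this is true in both models.

Each hub has $P=\binom{\Delta-2}2\ge15$ possible pairs. Fix all randomness except the location of the hidden pair at one hub. Until this pair is queried, the execution is fixed. The first $\lfloor P/4\rfloor$ queries among these leaves, together with the final guess, cover at most $P/4+1$ pairs. A successful algorithm therefore makes more than $P/4$ such queries with probability at least $\frac12-\frac14-\frac1{15}$. Summing over the hubs gives $\Omega(b\Delta^2)=\Omega(\Delta n)$. ∎

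## 5 Recovering a Network without Genericity

Unweighted graphs need not be faithful. Their symmetries can create sparse relations that correspond to no separator. In this section we assume only that the network satisfies
$$c_{uv}\ge1\ \text{ on every edge},\qquad c_v\le\Delta\ \text{ at every vertex}.\tag{3}$$
This includes every connected unweighted graph of maximum degree at most $\Delta$. Under (3), each vertex has at most $\Delta$ neighbors, and the walk moves to each of them with probability at least $1/\Delta$.

Jin and Zhu assume incoherence, so that no coordinate carries too much of the subspace they sample. The load plays the corresponding role here. We do not have to assume that it is small, because Step 1 enforces this.

**Theorem 9.** *With probability at least $1-2e^{-t}$, the set $J$ produced by Step 1 of Algorithm 2 satisfies $\mu_J(w)\le9\Delta n/d$ for every $w\in V$.*

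A small load means that few vertices have a substantial chance of reaching $w$. The next theorem shows that every vertex has such a chance for some sampled $w$, and that its neighbors outside $J$ do too.

**Theorem 10.** *Fix any nonempty $J$. With probability at least $1-e^{-t}$, Step 2 succeeds, and for every $v$,*
$$N[v]\subseteq U_v,\qquad|U_v\setminus J|\le\max_w\mu_J(w)/\theta.$$

Querying all pairs within $U_v$ would be too expensive. The greedy step needs only $O(\Delta\log\Delta)$ columns of this submatrix.

**Theorem 11.** *If $N[v]\subseteq U_v$, then Step 3 returns row $v$ of $L$, using $O(|U_v\setminus J|\,\Delta\log\Delta)$ additional queries.*

We can now state the second recovery guarantee.

**Theorem 12.** *For every network satisfying (3) and every $1\le d\le n$, Algorithm 2 uses $\operatorname{poly}(n,t)$ arithmetic operations. With probability at least $1-3e^{-t}$, it returns $L$ after*
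$$O\Big(nd\,(t+\log n)^2+\frac{n^3\Delta^4\log\Delta}{d^2}\Big)$$
*queries. Consequently, every such network can be recovered with this probability from*
$$O\big(\Delta^{4/3}n^{5/3}(t+\log n)^2\big)$$
*effective resistances.*

*Proof.* Steps 1 and 2 read at most $1+r(d+q)+q=O(d(t+\log n)^2)$ columns. Whenever they evaluate $h_J(x,w)$, the columns of $J$ and of at least one of $x,w$ have been read. These evaluations therefore need no further queries.

By Theorems 9 and 10, $|U_v\setminus J|\le9\Delta^3n^2/d^2$ for every $v$. Theorem 11 then gives correctness and the second term. If $\Delta\le n^{1/4}$, take $d=\lceil\Delta^{4/3}n^{2/3}\rceil$. Otherwise the final bound allows us to query every pair. ∎

**Remark.** For constant $t$, the bound is $o(n^2)$ whenever $\Delta=o(n^{1/4}/\log^{3/2}n)$. Two questions remain. We do not know whether the exponent $5/3$ can be lowered for all unweighted graphs. Also, neither algorithm gives a subquadratic bound for networks that are unfaithful and have arbitrarily large ratios between conductances.

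### 5.1 Detailed Proofs

#### 5.1.1 Proof of Theorem 9

Call a test of $w$ *wrong* if it keeps $w$ when $\mu_J(w)\le2n/d$, or deletes $w$ when $\mu_J(w)>8n/d$. The test statistic has mean $q\mu_J(w)/n$ and uses fresh samples. By Theorem 3, each test is wrong with probability at most
$$e^{-2q/(3d)}\le e^{-t}/(nr).$$
Thus no test is wrong, except with probability $e^{-t}$.

Consider a round that starts with sets $J$ and $W$. If $|W|\le d$, it empties $W$. Otherwise let $Z$ be the sampled $d$-subset, and let $w$ be uniform in $W\setminus Z$. Conditional on $Z'=Z\cup\{w\}$, the vertex $w$ is uniform in $Z'$.

For every $x$, we have $h_{J\cup Z}(x,w)=h_{J\cup Z'}(x,w)$. The walk has only one first visit to $J\cup Z'$, so
$$\sum_{y\in Z'}h_{J\cup Z'}(x,y)\le1.$$
Summing over $x$ gives $\mathrm E\,\mu_{J\cup Z}(w)\le n/(d+1)$. By Markov's inequality, the expected number of vertices in $W\setminus Z$ with load above $2n/d$ is at most $|W|/2$.

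If no test is wrong, only these vertices are kept. Hence the expectation of $|W|\cdot\mathbf 1\{\text{no test so far is wrong}\}$ decreases by a factor of at least two in each round. After $r$ rounds it is at most $n2^{-r}\le e^{-t}$. With probability at least $1-2e^{-t}$, then, no test is wrong and $W$ ends empty. Loads decrease as $J$ grows, so
$$\mu_J(w)\le8n/d\qquad\text{for all }w\notin J.$$

Now let $w\in J$ and $x\ne w$. A walk from $x$ that first meets $J$ at $w$ arrives from a neighbor of $w$ outside $J$. Therefore
$$h_J(x,w)\le\sum_{y\in N[w]\setminus J}h_J(x,y).$$
It follows that $\mu_J(w)\le1+8\Delta n/d\le9\Delta n/d$. ∎

#### 5.1.2 Proof of Theorem 10

Fix $v$, and let $A=\{w:h_J(v,w)\ge\Delta\theta\}$. This set contains $v$, because $\Delta\theta\le1$. If it meets $J$, a suitable $w$ is already available.

Otherwise the walk from $v$ eventually leaves $A$, and does not visit $J$ before doing so. Its first vertex outside $A$ is one of at most $\Delta|A|$ vertices. Some $y\notin A$ is this first vertex with probability at least $1/(\Delta|A|)$. Hence
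$$\frac1{\Delta|A|}\le h_J(v,y)<\Delta\theta,$$
which gives $|A|>1/(\Delta^2\theta)=n/d$. The set $Q$ misses $A$ with probability at most $e^{-q/d}\le e^{-t}/n$. A union bound over $v$ proves that Step 2 succeeds with the stated probability.

Let $w$ be the vertex chosen for $v$. Clearly $v\in U_v$. If $u\notin J$ is a neighbor of $v$, then either $u=w$, or considering a first step from $u$ to $v$ gives
$$h_J(u,w)\ge h_J(v,w)/\Delta\ge\theta.$$
Thus $N[v]\subseteq U_v$. Each vertex of $U_v\setminus J$ contributes at least $\theta$ to $\mu_J(w)$, which proves the size bound. ∎

#### 5.1.3 Proof of Theorem 11

Define
$$\delta(T)=c_v-C(v,T)=\sum_uc_{uv}h_T(u,v).$$
Initially $\delta(\emptyset)=c_v\le\Delta$.

Suppose some neighbor of $v$ is outside $T$. The walk from that neighbor steps directly to $v$ with probability at least $1/\Delta$, so $\delta(T)\ge1/\Delta$. The sum defining $\delta(T)$ has at most $\Delta$ nonzero terms, and each belongs to a neighbor in $U_v\setminus T$. Adding the neighbor with the largest term makes that term zero and increases no other term. The greedy choice is at least as good, so it multiplies $\delta$ by at most $1-1/\Delta$.

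If a neighbor were still missing after $\lfloor2\Delta\ln\Delta\rfloor+1$ steps, we would have
$$\frac1\Delta\le\delta(T)<\Delta e^{-2\ln\Delta}=\frac1\Delta,$$
a contradiction. Hence $N[v]\subseteq T\cup\{v\}$. This also holds if the procedure stops early by exhausting $U_v$. By Theorem 2, the output is row $v$ of $L$.

Finally, all resistances involving $J$ are already known. The step therefore needs at most $(|T|+1)|U_v\setminus J|$ additional queries. ∎
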